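\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathbb{F}}

\title{The maximum number of covering pairs among polynomially many focal points, and the limits of Efficient M\"obius Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Efficient M\"obius Transformations of Chaveroche, Davoine and Cherfaoui compute the zeta and M\"obius transforms on an intersection-closed family of $v$ subsets of an $n$-element set, by a sequence of graphs with $O(nv)$ arrows. Any such sequence needs one arrow per covering pair of the family. We determine, up to a constant factor, the largest possible number of covering pairs when $v$ is polynomial in $n$. For each fixed integer $k\ge1$ and $n^k\le v\le n^{k+1}$, it is
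\[
\Theta\bigl(v\,n^{k/(k+1)}+v^{1+1/(k+2)}\bigr).
\]
This is therefore a worst-case lower bound for all sequences of graphs. It is the exact order of their worst-case cost for both transforms on semimodular lattices, and for the zeta transform with maxima in place of sums on arbitrary intersection-closed families. We also show that $O(nv)$ arrows is optimal in the worst case as soon as $v\ge 2^{n^{\varepsilon}}$ for a fixed $\varepsilon>0$.
\end{abstract}

\section{Introduction}

In Dempster-Shafer Theory (DST) \cite{shafer}, a body of evidence about a frame $\Omega$ of $n$ states has several equivalent representations, which are linked by zeta and M\"obius transforms. On the whole powerset, these transforms take $n2^{n-1}$ operations \cite{kennes}. Chaveroche, Davoine and Cherfaoui observed that it suffices to work on the \emph{focal points}, that is, on the intersections of the sets that carry mass \cite{focal}. With $v$ focal points, their \emph{Efficient M\"obius Transformations} (EMT) are sequences of graphs with $O(nv)$ arrows, each arrow being one arithmetic operation \cite{emt}. They describe this size as optimal for intersection-closed families.

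The powerset shows that $O(nv)$ is optimal for $v=2^n$. However, the EMT is meant for the case where $v$ is far smaller than $2^n$. We ask how far the bound can be improved there.

The basic obstruction is due to Kennes \cite{kennes}: every edge of the Hasse diagram, or \emph{covering pair}, costs an arrow. Bj\"orklund et al.\ \cite{bjorklund} gave circuits of size $O(nv)$ for all lattices with $v$ elements and $n$ join-irreducibles. Kaski, Kohonen and Westerb\"ack \cite{kkw} showed that one operation per covering pair suffices in a large class of lattices, which includes the semimodular ones. For that class, the worst-case cost is thus the answer to an extremal question.

Let $E(n,v)$ be the largest number of covering pairs in an intersection-closed family of at most $v$ subsets of an $n$-element set. We know of two earlier upper bounds. One is the elementary bound $nv$ (see \cite{kkw}). The other is the bound $O(v^{3/2})$ of Bollob\'as and Rival \cite{br}, whose order is attained by projective planes, for which $v$ is about $2n$. Once $v\ge n^2$, the second bound adds nothing to the first.

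In this paper, we find the order of $E(n,v)$ in the whole polynomial range (Theorem~\ref{thm:order}). For instance, it is $v\sqrt n+v^{4/3}$ when $n\le v\le n^2$. If $v=n^{\gamma}$, then $E(n,v)/v$ has order $n^{\delta}$, where $\delta$ is obtained by linear interpolation in the last row below.
\[
\begin{array}{l|ccccccc}
\gamma & 1 & 3/2 & 2 & 8/3 & 3 & 15/4 & 4\\ \hline
\text{earlier upper bound on }\delta & 1/2 & 3/4 & 1 & 1 & 1 & 1 & 1\\
\text{exact value of }\delta & 1/2 & 1/2 & 2/3 & 2/3 & 3/4 & 3/4 & 4/5
\end{array}
\]
The exponent is a staircase, with infinitely many flat stretches on which additional sets do not raise the order of the average degree. We also show that $E(n,v)$ has order $nv$ exactly when $\log v=n^{\Omega(1)}$ (Theorem~\ref{thm:threshold}).

The main step is an upper bound valid for all $n$ and $v$ (Theorem~\ref{thm:upper}). We prune the Hasse diagram, in the spirit of the delta-system method \cite{furedi}, and use the skew set-pair inequality \cite{frankl,kalai} to bound the number of deleted pairs. An entropy argument then shows that, if any pair survived, a short walk would reach more than $v$ sets. Our examples adapt two classical devices of coding theory: graphs of polynomials \cite{ks} and sets with prescribed sums \cite{gs}.

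Two limits of these results should be stated. First, our lower bounds concern sequences of graphs and, in the polynomial range, circuits of additions. They do not cover unrestricted linear circuits, which can exploit algebraic structure in particular lattices \cite{pw}. Second, we do not prove that the transforms with exact sums can be computed in $O(E(n,v))$ operations on \emph{every} family.

Section~\ref{sec:background} fixes the definitions. Section~\ref{sec:results} presents the bounds, Section~\ref{sec:discussion} discusses their use in general and in DST, and Section~\ref{sec:conclusion} concludes. The longer proofs are in Appendix~\ref{app}.

\section{Background}\label{sec:background}

Throughout, $M\subseteq2^\Omega$ is a nonempty family closed under pairwise intersection. Logarithms are in base $2$.

\subsection{Zeta and M\"obius transforms}

The \emph{zeta transform} of $f:M\to\mathbb R$ is
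\[
g(A)=\sum_{B\in M,\ B\supseteq A}f(B)\qquad(A\in M).
\]
The inverse map $g\mapsto f$ is the \emph{M\"obius transform}. Replacing the sum by a maximum gives the \emph{max-zeta transform}.

\begin{example}
Let $m$ be a mass function, and let $M$ be its family of focal points, i.e.\ the intersection closure of its support. The zeta transform of $m$ is the commonality function $q$ restricted to $M$.
\end{example}

\subsection{Sequences of graphs}

A \emph{sequence of graphs} is a finite list of directed graphs on $M$, in which each arrow goes from a set to a proper subset and has a real coefficient. Each set stores one value. Executing a graph adds to the head of each arrow the previous value of its tail, multiplied by the coefficient. The \emph{cost} of the sequence is its total number of arrows. The time needed to find the arrows is not counted.

This is the model of \cite{kennes,emt}, except that we allow coefficients other than $\pm1$. For the max-zeta transform, an arrow takes a maximum instead. Reversing the list and all arrows gives the transforms for the opposite order at the same cost.

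\subsection{Order theory}

A pair $(A,B)\in M^2$ is a \emph{covering pair} if $A\subsetneq B$ and no member of $M$ lies strictly between them. We call $A$ its \emph{lower end}. The number of covering pairs is $e(M)$, so that
\[
E(n,v)=\max\{e(M):|\Omega|\le n,\ |M|\le v\}.
\]

A lattice is \emph{semimodular} if $x\vee y$ covers $y$ whenever $x$ covers $x\wedge y$. If $\Omega$ is a finite set of vectors, its \emph{flats} are its intersections with linear subspaces, and the \emph{rank} of a flat is the dimension of its span. The flats form an intersection-closed family and a semimodular lattice. Two nested flats form a covering pair exactly when their ranks differ by one.

\section{Our bounds on covering pairs}\label{sec:results}

\subsection{Preliminary results}

The first three lemmas are known. The first is Kennes's bound \cite{kennes}, in a form that allows coefficients. The second appears in \cite{kkw}.

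\begin{lemma}[Necessary arrows]\label{lem:arrows}
A sequence of graphs that computes the zeta, M\"obius or max-zeta transform on $M$ has cost at least $e(M)$.
\end{lemma}
\begin{proof}
Let $(A,B)$ be a covering pair. In each transform, the output at $A$ depends on the input at $B$; the M\"obius coefficient is $-1$. So some path of arrows leads from $B$ to $A$. No set lies strictly between them, so this path is a single arrow.
\end{proof}

\begin{lemma}[Disjoint differences]\label{lem:disjoint}
For a fixed $A\in M$, the sets $B\setminus A$, where $(A,B)$ is a covering pair, are pairwise disjoint. In particular, $E(n,v)\le nv$.
\end{lemma}
\begin{proof}
If $B\ne B'$ both cover $A$, then $B\cap B'\in M$ and $A\subseteq B\cap B'\subsetneq B$. Hence $B\cap B'=A$.
\end{proof}

\begin{lemma}[Skew set-pair inequality \cite{frankl,kalai}]\label{lem:skew}
Let $X_1,\dots,X_N$ be sets of size at most $r$, and let $D_1,\dots,D_N$ be sets of size at most $c$. Suppose that $X_i\cap D_i=\emptyset$ for all $i$, and that $X_i\cap D_j\ne\emptyset$ for all $i<j$. Then $N\le\binom{c+r}{r}$.
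\end{lemma}

The next proposition is the core of the upper bound. Its hypotheses let a walk go up and down the Hasse diagram while keeping one new point from each ascent.

\begin{proposition}[Growth]\label{prop:growth}
Let $k,d\ge1$ be integers, and let $G$ be a nonempty set of covering pairs of $M$ such that:
\begin{enumerate}
\item[(i)] every lower end of a pair in $G$ is the lower end of at least $d$ pairs in $G$;
\item[(ii)] for every $(A,B)\in G$ and every $X\subseteq A$ with $|X|\le k-1$, there is $(A',B)\in G$ with $A'\ne A$ and $X\subseteq A'$.
\end{enumerate}
Then $|M|\ge d^{k+1}/(k+1)!$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:growth}.
\end{proof}

For the lower bound, we need families with many covering pairs per set, and a way to enlarge them.

\begin{proposition}[Dense lattices of flats]\label{prop:flats}
Let $\ell\ge1$ be an integer and $K_\ell=(3\ell)^\ell+3$. For every sufficiently large prime $p$, there is a lattice of flats $M$ with
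\[
|\Omega|\le2\ell\,p^{1+1/\ell},\qquad |M|\le K_\ell\,p^{\ell+1},\qquad e(M)\ge p^{\ell+2}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:flats}.
\end{proof}

\begin{lemma}[Enlargement]\label{lem:pad}
Suppose that $|\Omega|\le n/2$ and $|M|\le v\le2^{n/2}$. There is an intersection-closed family $M'$ on at most $n$ points with
\[
|M'|\le v\qquad\text{and}\qquad e(M')\ge\frac v2\cdot\frac{e(M)}{|M|}.
\]
If $M$ is a lattice of flats, so is $M'$.
\end{lemma}
\begin{proof}
Take a set $R$ of $r=\lfloor\log(v/|M|)\rfloor\le n/2$ new points, and let $M'=\{A\cup S:A\in M,\ S\subseteq R\}$. Then $|M'|=2^r|M|$ lies in $(v/2,v]$, and $e(M')\ge2^re(M)$. For flats, take the new points to be the unit vectors of $r$ new coordinates.
\end{proof}

\subsection{Main results}

\begin{theorem}[Upper bound]\label{thm:upper}
For all positive integers $n,v,k,c$,
\begin{equation}\label{eq:general}
E(n,v)\le v\left(\frac n{c+1}+\binom{c+k-1}{k-1}+\bigl((k+1)!\,v\bigr)^{1/(k+1)}\right).
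\end{equation}
In particular,
\begin{equation}\label{eq:simple}
E(n,v)\le(k+1)\,v\,\bigl(n^{1-1/k}+v^{1/(k+1)}\bigr).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The case $k=1$ of \eqref{eq:simple} is the bound $O(v^{3/2})$. Each larger value of $k$ is sharp on its own range of $v$.

\begin{theorem}[Exact order in the polynomial range]\label{thm:order}
Fix an integer $k\ge1$. For $n$ large and $n^k\le v\le n^{k+1}$,
\begin{equation}\label{eq:order}
E(n,v)=\Theta\bigl(v\,n^{k/(k+1)}+v^{1+1/(k+2)}\bigr),
\end{equation}
with constants depending only on $k$. This order is attained by lattices of flats.
\end{theorem}
\begin{proof}
The upper bound is \eqref{eq:simple} with $k+1$ in place of $k$. For the lower bound, let $\ell\in\{k,k+1\}$ and
\[
P_\ell=\min\left\{\Bigl(\frac n{4\ell}\Bigr)^{\ell/(\ell+1)},\ \Bigl(\frac v{K_\ell}\Bigr)^{1/(\ell+1)}\right\}.
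\]
By Bertrand's postulate, there is a prime $p\in[P_\ell/2,P_\ell]$. The lattice of Proposition~\ref{prop:flats} then has at most $n/2$ points and at most $v$ sets, and $e(M)/|M|\ge p/K_\ell$. Since $v\le2^{n/2}$ for large $n$, Lemma~\ref{lem:pad} gives
\[
E(n,v)\ge\frac{v\,P_\ell}{4K_\ell}.
\]
Finally, $v\ge n^k$ gives $P_k=\Theta(n^{k/(k+1)})$, and $v\le n^{k+1}$ gives $P_{k+1}=\Theta(v^{1/(k+2)})$.
\end{proof}

\begin{corollary}[Worst-case cost]\label{cor:cost}
Let $k,n,v$ be as in Theorem~\ref{thm:order}. Consider the cost of the best sequence of graphs, in the worst case over intersection-closed families of at most $v$ sets on $n$ points.
\begin{enumerate}
\item[(a)] For the zeta transform and for the M\"obius transform, it is at least of the order \eqref{eq:order}.
\item[(b)] For both transforms, it is exactly of this order if the families are required to be semimodular lattices. For the zeta transform, this remains true when all circuits of additions are allowed.
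\item[(c)] For the max-zeta transform, it is exactly of this order, with no further condition on the families.
\end{enumerate}
\end{corollary}
\begin{proof}
The lower bounds for sequences of graphs follow from Lemma~\ref{lem:arrows} and Theorem~\ref{thm:order}, since lattices of flats are semimodular. For circuits, we use Kennes's theorem that computing the zeta transform of a lattice by additions alone takes at least one addition per covering pair \cite{kennes} (see also \cite[Section~1.1]{kkw}).

In a semimodular lattice, both transforms can be computed in place with one addition or subtraction along each covering pair \cite[Theorems~2 and~3]{kkw}. This is a sequence of graphs of cost $e(M)$, which proves (b).

For (c), treat the sets in order of decreasing size. The output at $A$ is the maximum of $f(A)$ and of the outputs at the sets that cover $A$. This uses $e(M)$ arrows.
\end{proof}

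Our last result locates the sizes at which covering pairs force the full cost of the EMT.

\begin{theorem}[Threshold for the bound $nv$]\label{thm:threshold}
Let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\log v=n^{o(1)}$, then $E(n,v)=o(nv)$.
\item[(b)] If $2^{n^\varepsilon}\le v\le2^n$ for a fixed $\varepsilon>0$, then $E(n,v)=\Theta(nv)$, with constants depending only on $\varepsilon$. In this range, the worst-case cost of the EMT is optimal among sequences of graphs, up to a constant factor.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

\section{Discussions}\label{sec:discussion}

\subsection{General usage}

A finite lattice becomes an intersection-closed family when each element is replaced by the set of join-irreducibles below it. So Theorem~\ref{thm:upper} bounds the Hasse diagram of every lattice with at most $v$ elements and at most $n$ join-irreducibles. The join-irreducibles of a lattice of flats are its flats of rank one. Hence \eqref{eq:order} is also the exact order of the maximum over these lattices.

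The same representation applies to a meet-closed subset $M$ of a finite distributive lattice, which is the setting of \cite{emt}. There, $n$ can be taken to be the number of join-irreducibles of the sublattice generated by $M$. Join-closed and union-closed families are covered by duality.

\subsection{Dempster-Shafer Theory}

Every intersection-closed family $M$ is the family of focal points of any mass function with support $M$. If mass on the empty set is forbidden, we first add one common state to all sets. These mass functions span $\mathbb R^M$, so a sequence of graphs that is correct on all of them computes the whole transform. The lower bounds therefore apply to the conversions between masses and commonalities. For example, with at most $n^2$ focal points, the guarantee $O(n^3)$ of the EMT cannot be lowered below the order $n^{8/3}$.

The upper bound also has a use on every family, if approximate commonalities are acceptable. We apply Cohen's estimator \cite{cohen}. For each $B\in M$, draw an independent exponential variable of rate $m(B)$, equal to $+\infty$ if $m(B)=0$. The minimum over all $B\supseteq A$ is exponential of rate $q(A)$. Given the Hasse diagram, all these minima take $e(M)$ comparisons, as in Corollary~\ref{cor:cost}(c).

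For $0<\eta<1$, averaging $O(\eta^{-2}\log v)$ repetitions and inverting gives every $q(A)$ within a factor $1\pm\eta$, with probability at least $1-1/v$, by the Chernoff bound for exponential variables. With at most $n^2$ focal points, Theorem~\ref{thm:upper} bounds the total by $O(\eta^{-2}n^{8/3}\log n)$ operations.

\section{Conclusion}\label{sec:conclusion}

We determined the order of the maximum number of covering pairs in an intersection-closed family of polynomial size. It limits every improvement of the EMT by sequences of graphs, and the limit is reached on semimodular lattices and for the max-zeta transform. From size $2^{n^\varepsilon}$ on, only a constant factor can be gained in the worst case. It remains open whether $O(E(n,v))$ additions suffice for the zeta transform of every family of polynomial size. By Theorem~\ref{thm:order}, a negative answer would need an obstruction other than covering pairs.

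\appendix
\section{Proofs of the bounds}\label{app}

\subsection{Proposition~\ref{prop:growth}}\label{app:growth}

\begin{proof}
We build a $d$-ary tree of depth $k+1$ labelled by members of $M$. We then show that the label of a random leaf nearly determines that leaf.

\emph{The tree.} Its nodes are the words $u$ of length at most $k+1$ over $\{1,\dots,d\}$. Each node carries a set $A_u\in M$ and a subset $X_u\subseteq A_u$ with $|X_u|=|u|$. When $|u|\le k$, the set $A_u$ is the lower end of a pair in $G$. At the root, take any lower end and the empty subset.

Let $|u|\le k$. By (i), we can choose $d$ distinct pairs $(A_u,B_{u1}),\dots,(A_u,B_{ud})$ in $G$. For each $i$, define $A_{ui}$ as follows.
\begin{itemize}
\item If $|u|\le k-1$, use (ii) to choose $(A_{ui},B_{ui})\in G$ with $A_{ui}\ne A_u$ and $X_u\subseteq A_{ui}$. The sets $A_u$ and $A_{ui}$ are both covered by $B_{ui}$, so they are incomparable.
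\item If $|u|=k$, let $A_{ui}=B_{ui}$.
\end{itemize}
In both cases, we can pick $x_{ui}\in A_{ui}\setminus A_u$. Put $X_{ui}=X_u\cup\{x_{ui}\}$.

Since $A_{ui}\subseteq B_{ui}$, Lemma~\ref{lem:disjoint} shows that
\begin{equation}\label{eq:disj}
\text{the sets }A_{u1}\setminus A_u,\ \dots,\ A_{ud}\setminus A_u\text{ are pairwise disjoint.}
\end{equation}
In particular, $Q_u=\{x_{u1},\dots,x_{ud}\}$ consists of $d$ distinct points, none of them in $A_u$.

\emph{A random leaf.} Let $i_1,\dots,i_{k+1}$ be independent and uniform in $\{1,\dots,d\}$. Write $u_j=i_1\cdots i_j$, with $u_0$ the empty word, and let $Z=A_{u_{k+1}}$. Fix $j\in\{0,\dots,k\}$. A point of $Z\cap Q_{u_j}$ is not in $A_{u_j}$, so it is added at some later step. Thus
\[
|Z\cap Q_{u_j}|\le\sum_{l=j}^{k}\bigl|(A_{u_{l+1}}\setminus A_{u_l})\cap Q_{u_j}\bigr|.
\]
Condition on $u_l$, where $l\ge j$. This fixes $Q_{u_j}$, and $i_{l+1}$ is still uniform. By \eqref{eq:disj}, the term of index $l$ has conditional expectation at most $|Q_{u_j}|/d=1$. Therefore
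\begin{equation}\label{eq:few}
\mathbb E\,|Z\cap Q_{u_j}|\le k+1-j.
\end{equation}

\emph{Entropy.} The point $x_{u_{j+1}}$ lies in $X_{u_{k+1}}\subseteq Z$ and in $Q_{u_j}$. Given $u_j$, it determines $i_{j+1}$. So, given $Z$ and $u_j$, the index $i_{j+1}$ has at most $|Z\cap Q_{u_j}|$ possible values. By Jensen's inequality and \eqref{eq:few}, its conditional Shannon entropy satisfies
\[
H(i_{j+1}\mid Z,u_j)\le\mathbb E\log|Z\cap Q_{u_j}|\le\log(k+1-j).
\]
Since $Z$ is a function of $u_{k+1}$, the chain rule gives
\[
(k+1)\log d=H(Z)+\sum_{j=0}^{k}H(i_{j+1}\mid Z,u_j)\le\log|M|+\log\bigl((k+1)!\bigr).\qedhere
\]
\end{proof}

\subsection{Proposition~\ref{prop:flats}}\label{app:flats}

\begin{proof}
Let $c=\lceil\ell p^{1/\ell}\rceil$. For large $p$, we have $\ell+1\le c\le p$ and $c\le2\ell p^{1/\ell}$. Choose $T\subseteq\F_p$ with $|T|=c$, and let $M$ be the lattice of flats of
\[
\Omega=\{(1,t,\dots,t^\ell,y):t\in T,\ y\in\F_p\}\subseteq\F_p^{\ell+2}.
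\]
We write $[t,y]$ for these vectors. There are $cp\le2\ell p^{1+1/\ell}$ of them.

\emph{Number of flats.} A flat of rank at most $\ell$ is spanned by at most $\ell$ points. So there are at most $(cp+1)^\ell\le(3\ell)^\ell p^{\ell+1}$ such flats. A flat of rank $\ell+1$ is determined by a hyperplane of $\F_p^{\ell+2}$, and there are at most $2p^{\ell+1}$ hyperplanes. The only flat of rank $\ell+2$ is $\Omega$. Hence $|M|\le K_\ell p^{\ell+1}$.

\emph{Number of covering pairs.} Any $\ell+1$ vectors $(1,t,\dots,t^\ell)$ with distinct values of $t$ are linearly independent. Let $A=\{[t_1,y_1],\dots,[t_\ell,y_\ell]\}$, where the $t_i$ are distinct, and suppose that $[t,y]$ is in the span of $A$. Independence forces $t=t_i$ for some $i$. It also forces the linear combination to be $[t_i,y_i]$ itself. So $A$ is a flat of rank $\ell$.

For a polynomial $g$ over $\F_p$ of degree at most $\ell$, the set $B_g=\{[t,g(t)]:t\in T\}$ is the intersection of $\Omega$ with a hyperplane. Since $c\ge\ell+1$, it is a flat of rank $\ell+1$, and the $p^{\ell+1}$ polynomials give distinct flats. By the previous paragraph, $B_g$ covers each of its $\ell$-element subsets. Therefore
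\[
e(M)\ge p^{\ell+1}\binom c\ell\ge p^{\ell+1}\Bigl(\frac c\ell\Bigr)^{\ell}\ge p^{\ell+2}.\qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Let $|\Omega|\le n$ and $|M|\le v$. Put
\[
d=\bigl\lfloor((k+1)!\,v)^{1/(k+1)}\bigr\rfloor+1,
\]
so that $d^{k+1}/(k+1)!>v$.

Start from the set of all covering pairs, and delete those with $|B\setminus A|>c$. By Lemma~\ref{lem:disjoint}, this removes at most $vn/(c+1)$ pairs. Then apply the following rules to the remaining set $G$, one deletion step at a time, for as long as possible.
\begin{enumerate}
\item If some $A$ is the lower end of at least one and at most $d-1$ pairs of $G$, delete these pairs.
\item If some $(A,B)\in G$ has a subset $X\subseteq A$ with $|X|\le k-1$ such that no other pair $(A',B)\in G$ satisfies $X\subseteq A'$, delete $(A,B)$.
\end{enumerate}
When the process stops, $G$ satisfies conditions (i) and (ii) of Proposition~\ref{prop:growth}. By the choice of $d$, it must be empty. So $e(M)$ is the total number of deleted pairs.

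Rule 1 applies at most once to each $A$. It deletes at most $v(d-1)$ pairs.

For Rule 2, fix $B$. Let $(A_1,B),\dots,(A_N,B)$ be the pairs with upper set $B$ that this rule deletes, in chronological order. Let $X_1,\dots,X_N$ be the corresponding subsets, and put $D_i=B\setminus A_i$. Then $|D_i|\le c$ and $X_i\cap D_i=\emptyset$.

If $i<j$, the pair $(A_j,B)$ was still present when $(A_i,B)$ was deleted, so $X_i\not\subseteq A_j$. As $X_i\subseteq B$, this means that $X_i\cap D_j\ne\emptyset$. Lemma~\ref{lem:skew} gives $N\le\binom{c+k-1}{k-1}$. Summing over $B$ and adding the three kinds of deletions proves \eqref{eq:general}.

For \eqref{eq:simple}, take $c=\lfloor n^{1/k}\rfloor\ge1$. Then $n/(c+1)\le n^{1-1/k}$, and
\[
\binom{c+k-1}{k-1}=\prod_{j=1}^{k-1}\frac{c+j}{j}\le\prod_{j=1}^{k-1}\frac{c(j+1)}{j}=k\,c^{k-1}\le k\,n^{1-1/k}.
\]
Finally, $((k+1)!)^{1/(k+1)}\le k+1$.
\end{proof}

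\subsection{Theorem~\ref{thm:threshold}}\label{app:threshold}

\begin{proof}
(a) We may assume that $v\ge2$. Apply \eqref{eq:general} with $k=\lceil\log v\rceil=n^{o(1)}$ and a fixed $c$. The binomial coefficient is at most $k^c=o(n)$, and the last term is at most $2(k+1)=o(n)$. Thus $E(n,v)/(nv)\le1/(c+1)+o(1)$ for every fixed $c$.

(b) The upper bound is Lemma~\ref{lem:disjoint}, and the claim about the EMT follows from the lower bound and Lemma~\ref{lem:arrows}. If $v>2^{n/2}$, the powerset of $r=\lfloor\log v\rfloor$ points has $r2^{r-1}\ge\lfloor n/2\rfloor v/4$ covering pairs. So assume that $v\le2^{n/2}$.

Fix an integer $c\ge3$ with $1/c<\varepsilon$. Take a prime $p\in[n/(4c),n/(2c)]$, and put $h=\lceil p^{1/c}\rceil$ and $a=\binom p{h-1}$. For large $n$, we have $p\ge h^2+2h$ and $p\ge2ch$.

Let $\Omega$ consist of $c$ disjoint copies of $\F_p$, called \emph{rows}. Let $\mathcal B$ be the family of sets that have exactly $h$ points in each row and whose $c$ row sums are equal. Let $M$ be the intersection closure of $\mathcal B$.

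\emph{Number of sets.} Translation shows that the $h$-element subsets of $\F_p$ are equally distributed among the $p$ possible sums. So each sum is attained by $\binom ph/p\le a/h$ of them. For $1\le j\le h-1$, we have $\binom p{j-1}/\binom pj\le h/(p-h)$. Summing a geometric series, at most $ah/(p-2h)\le a/h$ subsets of $\F_p$ have $h-2$ or fewer points.

Call a row of $Z\in M$ \emph{full} if it has $h$ points. At most $(2a)^c$ members of $M$ have no full row. Now suppose that $Z$ has a full row, with sum $s$. Every member of $\mathcal B$ containing $Z$ then has all row sums equal to $s$. If $Z$ has at least $h-1$ points in some row, these members all agree on that row, so it is full in $Z$. Thus each row of $Z$ is either full with sum $s$, or has at most $h-2$ points. There are at most $p(2a/h)^c\le(2a)^c$ such sets. Hence
\[
|M|\le2(2a)^c\qquad\text{and}\qquad\log|M|=O(n^{1/c}\log n),
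\]
so $|M|\le v$ for large $n$.

\emph{Number of covering pairs.} Let $A$ be one of the $a^c$ sets with exactly $h-1$ points in each row, and let $\sigma_1,\dots,\sigma_c$ be its row sums. For $s\in\F_p$, add the point $s-\sigma_i$ to row $i$, for every $i$. All these points are new, except for at most $c(h-1)\le p/2$ values of $s$. Each other value gives a set $B_s\in\mathcal B$, and every member of $\mathcal B$ containing $A$ arises in this way.

The sets $B_s\setminus A$ are pairwise disjoint. So any two of the $B_s$ intersect in $A$, and the members of $M$ containing $A$ are exactly $A$ and the $B_s$. Each $(A,B_s)$ is therefore a covering pair, and
\[
\frac{e(M)}{|M|}\ge\frac{a^c\,p/2}{2(2a)^c}\ge\frac{n}{c\,2^{c+4}}.
\]
Since $|\Omega|=cp\le n/2$, Lemma~\ref{lem:pad} completes the proof.
\end{proof}

\end{document}
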